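# Can a network find the critical kernel by itself? Self-organized optimal interpolation under label noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** For kernel gradient flow on noisy labels, interpolation beats every other kernel and stopping time at a single critical geometry, whose location depends on the unknown noise level. Can training find this geometry? We prove that it can. We study a deep network with normalized layers, one gain per layer and a norm-constrained readout, at any fixed ratio of sample size to dimension. All parameters follow the gradient flow of the training loss, with a slow rate in the hidden layers. The interpolation threshold of this network coincides exactly with the early-stopping boundary. Above an explicit depth, a run started on the overfitting side moves to this boundary and stops there. The network then fits every label, attains the best test error of all kernels at all stopping times, and strictly beats each of its own iterates with non-vanishing training loss. For a linear rule with Gaussian noise, it is Bayes optimal. Nothing is tuned to the noise level. We also show that unconstrained training from a Gaussian readout drifts toward the same geometry, because it implicitly ascends the marginal likelihood.

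## 1 Introduction

Boncoraglio and Zdeborová (2026) observed that deep image classifiers can fit many random labels without losing test accuracy, and reproduced this behavior in a solvable kernel model. A kernel with too strong a linear component needs early stopping. A kernel with too weak a linear component does not, but generalizes suboptimally. Between the two lies one critical kernel, whose interpolating endpoint is better than every other kernel at every time.

The critical kernel depends on the fraction of random labels, so a fixed kernel is critical for at most one noise level. The phenomenon can describe learning only if training itself finds the right geometry. That work leaves open how a learned representation could do so, as does the static analysis of Farné et al. (2026).

The training loss seems to carry no information on this question, because all these kernels interpolate. The information is in the norm that interpolation requires.

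> **Mechanism.** A normalized kernel needs early stopping exactly when interpolating the labels costs more norm than memorizing them one by one.

Suppose the readout is given just the norm needed for rote memorization. The training loss then stays positive while the kernel is in the early-stopping phase, and its gradient pushes the hidden layers toward the phase boundary. At the boundary the loss vanishes and the motion ends.

**Main theoretical result.** We prove this picture for a deep nonlinear network of polynomial width, from initialization to infinite time. Theorem 1 gives the exact learning curve along which the kernel changes by an order-one amount. The test error decreases strictly along this curve. Theorem 2 shows that, above a sharp depth threshold, the run ends at the critical kernel and has its best test error at interpolation. This holds at every sample ratio, for any odd single-index rule with a linear component, and for general label noise. Theorem 3 removes the norm constraint. It computes the leading-order drift of the hidden parameters for an arbitrary architecture, and shows that in our network the critical kernel attracts from both sides.

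### Related work

**Early stopping and feature learning.** The kernel phase diagram and the optimal error used as our benchmark are due to Boncoraglio and Zdeborová (2026), building on Farné et al. (2026). We also use their covariance argument for monotonicity. Han et al. (2025) and Montanari and Urbani (2025) follow shallow networks toward interpolation and find that fitting noise eventually hurts. Buna et al. (2026) prove a separation in favor of early stopping for Gaussian mixtures.

**Benign overfitting and kernel geometry.** High-order kernel components act as an implicit ridge penalty (El Karoui, 2010; Liang and Rakhlin, 2020; Bartlett et al., 2020). Its strength can be designed by hand (Kobak et al., 2020; Haas et al., 2023). Here gradient flow sets it to the optimal value.

**Tuning without validation.** Adaptive ridge estimators based on an explicit estimate of the signal strength are known (Dicker, 2016). Equating a quadratic form of the data to its expected value is the $\chi^2$ principle of inverse problems (Mead and Renaut, 2009). Our flow ends at the solution of an equation of this kind. What is new is that minimizing a network's training loss solves it, and that the whole test-error trajectory can be controlled. Criticality reached by slow driving toward an absorbing state is a standard idea in physics (Dickman et al., 1998).

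**Training and the marginal likelihood.** Training a Gaussian readout on fixed features produces a posterior sample (Matthews et al., 2017). Lyle et al. (2020) use this to relate training speed to the marginal likelihood. Hanin and Zlokapa (2023) show that deep linear networks maximize the marginal likelihood under Bayesian inference. Theorem 3 concerns the motion of hidden parameters under plain gradient flow.

## 2 Data & network dynamics

**Synthetic data model.** The inputs $x^1,\dots,x^n$ are independent and uniform on the sphere of radius $\sqrt d$, and form the rows of $X$. The rule is $w_\star\sim\mathcal N(0,I_d)$. With independent standard Gaussian variables $\zeta^\mu$, the labels are
$$
y^\mu=Y(z^\mu,\zeta^\mu),\qquad z^\mu=w_\star^\top x^\mu/\sqrt d. \tag{1}
$$
For independent standard Gaussians $z,\zeta$, we assume that $\mathbb E Y^2=1$, that $\mathbb E[Y\mid z]$ is odd, and that $a=\mathbb E[zY]\in(0,1)$. Two cases are of particular interest.

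- In the Rules-and-Facts (RAF) model, the label is a uniform random sign with probability $\varepsilon$ and is $\operatorname{sign}z$ otherwise. Then $a=(1-\varepsilon)\sqrt{2/\pi}$.
- In the Gaussian model, $Y=az+\sqrt{1-a^2}\,\zeta$.

The test error of a predictor $f$ is $\mathcal E_{\rm gen}=\mathbb P_x(\operatorname{sign}f(x)\ne\operatorname{sign}w_\star^\top x)$.

**The network.** There are $L$ hidden layers of width $N$:
$$
\phi^0(x)=\frac{x}{\sqrt d},\qquad
\phi^l(x)=\frac{\operatorname{erf}(g_lW_l\phi^{l-1}(x))}{\|\operatorname{erf}(g_lW_l\phi^{l-1}(x))\|},\qquad
f(x)=\sqrt n\,w^\top\phi^L(x),\quad\|w\|\le1. \tag{2}
$$
Normalized layers with one scalar gain are used by Nguyen and Salazar (2019), and max-norm constraints by Srivastava et al. (2014). The factor $\sqrt n$ is the smallest that allows $n$ labels $\pm1$ to be stored in $n$ orthonormal feature vectors.

Initially $w=0$, the weights $W^0$ have independent $\mathcal N(0,1)$ entries, and the gains take any fixed value $g^0\in(0,\infty)^L$.

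**Gradient flow.** Write $\omega=(g,W)$ for the hidden parameters. Let $\Phi$ have rows $\phi^L(x^\mu)^\top$, and put
$$
K=\Phi\Phi^\top,\qquad \bar y=y/\sqrt n,\qquad r=\bar y-\Phi w.
$$
The training loss is $\mathcal L=\frac12\|r\|^2=\frac1{2n}\sum_\mu(y^\mu-f(x^\mu))^2$. All parameters follow its projected gradient flow,
$$
\dot w=\Phi^\top r-\nu w,\qquad \dot\omega=-\eta\nabla_\omega\mathcal L,\qquad
\nu=\max\{r^\top\Phi w,0\}\,\mathbf 1\{\|w\|=1\}. \tag{3}
$$
This is a locally Lipschitz perturbation of the normal cone of a ball. It therefore has a unique locally Lipschitz solution, which satisfies (3) at almost every time (Brézis, 1973).

We fix $L$, $g^0$ and $Y$, and take the limit
$$
d\to\infty,\qquad n/d\to\alpha\in(0,\infty),\qquad N\ge d^4,\qquad \eta\to0. \tag{4}
$$
The rate $\eta>0$ may vanish arbitrarily slowly, as in two-timescale analyses (Marion and Berthier, 2023). Limits are in probability, and "w.h.p." means with probability tending to one.

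**High-dimensional kernel reduction.** Let $C_n=XX^\top/d$. We write $\langle\cdot\rangle$ for the average over its limiting Marchenko–Pastur eigenvalue $s$, so that $\langle s\rangle=1$. Appendix A shows that $K$ is close in operator norm to $k_\theta(C_n)$, where
$$
k_\theta(s)=\theta s+1-\theta,\qquad
\theta(g)=\prod_{l=1}^L\frac{q_l}{\arcsin q_l},\qquad q_l=\frac{2g_l^2}{1+2g_l^2}. \tag{5}
$$
The number $\theta$ is the linear share of the kernel. It equals $\sin^2\gamma$, where $\gamma$ is the kernel angle of Boncoraglio and Zdeborová. It decreases in each gain and ranges over $((2/\pi)^L,1)$. We write $\theta_0=\theta(g^0)$.

**The benchmark.** The label covariance given $X$ is close to $H(C_n)$, where $H=k_{a^2}$. For a positive filter $\psi$, the classifier $x\mapsto x^\top X^\top\psi(C_n)y$ has limiting error
$$
\mathcal E[\psi]=\frac1\pi\arccos\mathcal R[\psi],\qquad
\mathcal R[\psi]=\frac{a\sqrt\alpha\,\langle s\psi\rangle}{\langle sH\psi^2\rangle^{1/2}}. \tag{6}
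$$
By Cauchy–Schwarz,
$$
\mathcal E[\psi]\ge\mathcal E_\star:=\frac1\pi\arccos\sqrt{\alpha a^2\langle s/H\rangle}, \tag{7}
$$
with equality exactly when $\psi\propto1/H$ on the Marchenko–Pastur interval.

Boncoraglio and Zdeborová show in the RAF model that $\mathcal E_\star$ is the best error over smooth dot-product kernels and stopping times. They also show that early stopping strictly helps a fixed kernel exactly when $\theta>a^2$. The critical kernel is $\theta=a^2$.

In the Gaussian model, the posterior of $w_\star$ is Gaussian with mean proportional to $X^\top H(C_n)^{-1}y$. In that case $\mathcal E_\star$ is the Bayes error, which no algorithm can improve.

## 3 Learning curves and the interpolation boundary

**The cost of interpolation.** The smallest interpolating readout has squared norm $\bar y^\top K^{-1}\bar y$. This converges to $\mathcal C(\theta)=\langle H/k_\theta\rangle$. The identities $H-k_\theta=(a^2-\theta)(s-1)$ and $1/k_\theta=1-\theta(s-1)/k_\theta$, together with $\langle s\rangle=1$, give
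$$
\mathcal C(\theta)=1+\theta(\theta-a^2)\left\langle\frac{(s-1)^2}{k_\theta}\right\rangle. \tag{8}
$$
The unit ball thus contains an interpolator when $\theta<a^2$ and contains none when $\theta>a^2$. The interpolation threshold is the early-stopping boundary, for all $\alpha$ and $a$.

**The learning curve.** For $\theta\in[a^2,1)$, let $\lambda(\theta)\ge0$ be the unique solution of
$$
\left\langle\frac{Hk_\theta}{(k_\theta+\lambda)^2}\right\rangle=1. \tag{9}
$$
It is the Lagrange multiplier of the best readout in the ball. Define
$$
\Gamma(\theta)=\left\langle\frac{H\,(1-s)}{(k_\theta+\lambda(\theta))^2}\right\rangle,\qquad
E(\theta)=\mathcal E\left[\frac1{k_\theta+\lambda(\theta)}\right]. \tag{10}
$$

**Proposition 1.** *On $[a^2,1)$, the function $\lambda$ is $C^1$ and vanishes only at $a^2$. The function $\Gamma$ is positive. The function $E$ is strictly increasing, with $E(a^2)=\mathcal E_\star$.*

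**Theorem 1 (learning curve).** *Let $\theta_0>a^2$, and let $g(\tau)$ solve*
$$
\frac{dg}{d\tau}=-\frac12\lambda(\theta)\Gamma(\theta)\nabla\theta(g),\qquad g(0)=g^0, \tag{11}
$$
*with $\theta=\theta(g(\tau))$. For every fixed $\tau>0$, the flow (3) at time $t=\tau/\eta$ satisfies*
$$
g_t\to g(\tau),\qquad \mathcal E_{\rm gen}(t)\to E(\theta),\qquad
\mathcal L(t)\to\frac{\lambda(\theta)^2}2\left\langle\frac H{(k_\theta+\lambda(\theta))^2}\right\rangle.
$$
*As $\tau$ increases, $\theta$ decreases strictly to $\max\{a^2,(2/\pi)^L\}$, and the limiting test error decreases strictly.*

Fitting the noise therefore improves generalization. While the constraint binds, the linear part of the network is made to explain labels that it cannot predict. Raising the gains creates sample-specific features that take over this task.

**The depth threshold.** The curve (11) tends to the critical kernel exactly when $L\ge L_{\rm c}$, where
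$$
L_{\rm c}=\frac{\log(1/a^2)}{\log(\pi/2)}.
\qquad\text{In the RAF model,}\quad
L_{\rm c}=1+\frac{2\log\frac1{1-\varepsilon}}{\log(\pi/2)}. \tag{12}
$$
In the RAF model, one hidden layer is insufficient for every $\varepsilon>0$. Two hidden layers suffice for $\varepsilon\le0.2$.

## 4 Optimal interpolation at the learned geometry

Theorem 1 covers a single time scale. The main result covers the whole trajectory and takes $t\to\infty$ at finite $d$.

**Theorem 2 (self-organized optimal interpolation).** *Let $L>L_{\rm c}$ and $\theta_0>a^2$. In the limit (4):*

1. *W.h.p. the flow (3) converges, and its limit satisfies $f(x^\mu)=y^\mu$ for all $\mu$.*
2. *The learned kernel is critical: $\|K_\infty-H(C_n)\|_{\rm op}\to0$.*
3. *Interpolation is optimal: both $\mathcal E_{\rm gen}(\infty)$ and $\inf_{t>0}\mathcal E_{\rm gen}(t)$ tend to $\mathcal E_\star$.*
4. *Early stopping is strictly worse: for each $\delta>0$ there is $\Delta>0$ such that, w.h.p., $\mathcal E_{\rm gen}(t)\ge\mathcal E_\star+\Delta$ at every $t>0$ with $\mathcal L(t)\ge\delta$.*

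In the RAF model, any initialization with $\theta_0>2/\pi$ satisfies $\theta_0>a^2$ for every $\varepsilon$. A single network is then optimal at all sample ratios and all noise levels $\varepsilon<1-(2/\pi)^{(L-1)/2}$. Each misclassified example contributes at least $1/(2n)$ to the loss, so part 4 applies whenever a positive fraction of the random labels is still misclassified. In the Gaussian model, part 3 says that the interpolating network is asymptotically Bayes optimal.

**Three regimes.** Depth and initialization give the following phase diagram.

- **Deep and rule-dominated,** $L>L_{\rm c}$ and $\theta_0>a^2$. The initial kernel would need early stopping. Training replaces it by the critical kernel.
- **Fact-dominated,** $\theta_0<a^2$. The constraint never binds and the kernel does not move. The test error decreases to a suboptimal value (Appendix C).
- **Shallow,** $L<L_{\rm c}$. Every choice of gains is rule-dominated. The curve of Theorem 1 ends with positive training loss and with test error above $\mathcal E_\star$.

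With fixed kernels, optimal interpolation requires an equality between the kernel and the noise level. With learned gains it holds on an open set of initializations and noise levels.

**Training without the constraint.** Ordinary training also senses the critical geometry. Set $\nu=0$ in (3) and draw $w_0\sim\mathcal N(0,I_N/n)$, so that the initial outputs of (2) have unit variance. Let
$$
\log Z(\omega)=-\tfrac12y^\top K^{-1}y-\tfrac12\log\det K
$$
be the Gaussian-process log marginal likelihood, up to a constant.

**Theorem 3 (implicit marginal-likelihood ascent).**

*(a) Take any labels and any $C^2$ feature map $\omega\mapsto\Phi$ with $K\succ0$ at $\omega_0$. For each $w_0$ and small enough $\eta$, the unconstrained flow converges to an interpolator. As $\eta\to0$, $(\omega_\infty-\omega_0)/\eta$ has a limit $D$, and*
$$
\mathbb E_{w_0}D_j=\frac1{2n}\partial_j\log Z+\int_0^\infty\dot p_t^\top A_jp_t\,dt. \tag{13}
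$$
*Here $p_t=K^{-1}(I-e^{-tK})\bar y$, and $A_j$ is the antisymmetric part of $(\partial_j\Phi)\Phi^\top$.*

*(b) For the network (2) and the data (1), perform $\lfloor\tau/\eta\rfloor$ such runs in succession, redrawing only the readout. As $\eta\to0$ and then $d\to\infty$, the gains converge to the solution of*
$$
\frac{dg}{d\tau}=\frac{a^2-\theta}4\left\langle\frac{(s-1)^2}{k_\theta^2}\right\rangle\nabla\theta(g), \tag{14}
$$
*and $\|K-k_\theta(C_n)\|_{\rm op}\to0$. If $L>L_{\rm c}$, then $\theta\to a^2$ as $\tau\to\infty$, from every $g^0$.*

The integral in (13) vanishes for any parameter that rescales a group of features. The log-determinant comes entirely from unlearning the random initial function.

## 5 Discussion and Conclusion

A network can find the critical kernel from its training loss alone. With the constraint, it does so because the critical kernel is the first one at which interpolation becomes possible. Without the constraint, repeated runs do so because the critical kernel maximizes the limiting marginal likelihood. In both cases depth decides whether the geometry is within reach.

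The results have definite limits. The hidden layers learn slowly. The weight matrices are trained, but at this width they move negligibly, so the representation changes through the gains. The output scale in (2) does not depend on the noise, but it cannot be changed: a factor $\sqrt{Bn}$ moves the interpolation threshold to $\mathcal C(\theta)=B$. For RAF labels, $\mathcal E_\star$ is the kernel optimum and not the Bayes error. Finally, we do not show that convolutional networks on images use either mechanism. Equation (8) suggests a test: for their normalized last-layer kernel, compare $y^\top K^{-1}y$ with $n$.

## References

- Bartlett, Long, Lugosi, Tsigler (2020). Benign overfitting in linear regression. *PNAS*.
- Boncoraglio, Zdeborová (2026). When is early stopping beneficial under label noise? arXiv:2610.33846.
- Brézis (1973). *Opérateurs maximaux monotones*. North-Holland.
- Buna, Liu, Rebeschini (2026). Minimax optimal early-stopped gradient descent for Gaussian mixture classification. arXiv:2608.06250.
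- Dicker (2016). Ridge regression and asymptotic minimax estimation over spheres of growing dimension. arXiv:1601.03900.
- Dickman, Vespignani, Zapperi (1998). Self-organized criticality as an absorbing-state phase transition. *Phys. Rev. E*.
- El Karoui (2010). The spectrum of kernel random matrices. *Ann. Statist.*
- Farné, Boncoraglio, Zdeborová (2026). The Rules-and-Facts model for simultaneous generalization and memorization in neural networks. arXiv:2603.25579.
- Geman (1980). A limit theorem for the norm of random matrices. *Ann. Probab.*
- Haas, Holzmüller, von Luxburg, Steinwart (2023). Mind the spikes. *NeurIPS*.
- Han et al. (2025). On the role of label noise in the feature learning process. *ICML*.
- Hanin, Zlokapa (2023). Bayesian interpolation with deep linear networks. *PNAS*.
- Kobak, Lomond, Sanchez (2020). The optimal ridge penalty for real-world high-dimensional data can be zero or negative. *JMLR*.
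- Liang, Rakhlin (2020). Just interpolate. *Ann. Statist.*
- Lyle, Schut, Ru, Gal, van der Wilk (2020). A Bayesian perspective on training speed and model selection. arXiv:2010.14499.
- Marchenko, Pastur (1967). Distribution of eigenvalues for some sets of random matrices. *Mat. Sb.*
- Marion, Berthier (2023). Leveraging the two-timescale regime to demonstrate convergence of neural networks. *NeurIPS*.
- Matthews, Hron, Turner, Ghahramani (2017). Sample-then-optimize posterior sampling for Bayesian linear models. *NeurIPS workshop*.
- Mead, Renaut (2009). A Newton root-finding algorithm for estimating the regularization parameter for solving ill-conditioned least squares problems. *Inverse Problems*.
- Montanari, Urbani (2025). Dynamical decoupling of generalization and overfitting in large two-layer networks. arXiv:2502.21269.
- Nguyen, Salazar (2019). Transformers without tears. *IWSLT*.
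- Srivastava et al. (2014). Dropout. *JMLR*.
- Williams (1997). Computing with infinite networks. *NeurIPS*.

## Appendix A. From a deep network to an effective linear predictor

**Setting and notation.** Fix a compact box $\mathcal G\subset(0,\infty)^L$, and let
$$
\mathcal U=\{(g,W):g\in\mathcal G,\ \|W-W^0\|_F\le1\}.
$$
The symbol $o(1)$ denotes a quantity that tends to zero in probability, uniformly over $\mathcal U$ and over the times considered. Bounds written with $O(\cdot)$ or $\lesssim$ hold w.h.p., with constants independent of $d$, $N$ and $\eta$. Matrix errors are in operator norm. We write $\partial_l=\partial/\partial g_l$.

Spherical inputs are Gaussian inputs multiplied by factors that tend uniformly to one. Hence the spectral distribution of $C_n$ tends to the Marchenko–Pastur law, and $\|C_n\|\to(1+\sqrt\alpha)^2$ (Marchenko and Pastur, 1967; Geman, 1980). Put $S=(1+\sqrt\alpha)^2+1$.

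For independent inputs, $\rho=x^\top x'/d$ satisfies $\mathbb E\rho^6\le15/d^3$. If $|h(\rho)-h'(0)\rho|\lesssim|\rho|^3$ on $[-1,1]$, then
$$
[h(C_{n,\mu\nu})]_{\mu\nu}=h'(0)C_n+(h(1)-h'(0))I+o(1), \tag{15}
$$
because the remainder has mean squared Frobenius norm $O(n^2/d^3)$. This applies to every smooth odd $h$.

**Lemma 1 (features).** *Uniformly on $\mathcal U$, with $\theta=\theta(g)$:*

*(a) $K=k_\theta(C_n)+o(1)$. In particular, $\|K\|$ and $\|K^{-1}\|$ are $O(1)$.*

*(b) $(\partial_l\Phi)\Phi^\top=\frac12\partial_l\theta\,(C_n-I)+o(1)$ and $\|\partial_l\Phi\|=O(1)$. The derivative of $\Phi$ in any $W$-direction of unit Frobenius norm is $o(1)$.*

*(c) For all $v\in\mathbb R^N$ and $p\in\mathbb R^n$,*
$$
n\,\mathbb E_x(v^\top\phi^L(x))^2\lesssim\|v\|^2,\qquad
n\,\mathbb E_x\big(p^\top\Phi\phi^L(x)-\theta\,p^\top Xx/d\big)^2\le o(1)\|p\|^2.
$$

*Proof.* For two gain vectors $g,g'$, define $\sigma^0(\rho)=\rho$ and
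$$
\sigma^l(\rho)=\frac{\arcsin\big(\sqrt{q_lq'_l}\,\sigma^{l-1}(\rho)\big)}{\sqrt{\arcsin q_l\,\arcsin q'_l}}.
$$
These functions are odd in $\rho$, symmetric in $(g,g')$, and smooth on $[-1,1]\times\mathcal G^2$. Let $\epsilon_N=\sqrt{d\log N/N}$. Since $N\ge d^4$, we have $n\epsilon_N\to0$.

We claim that, uniformly over $\mathcal U$ and all $x,x'$ on the sphere, the inner products
$$
\phi^l(x)^\top\phi^l(x'),\qquad \partial_j\phi^l(x)^\top\phi^l(x'),\qquad \partial_j\phi^l(x)^\top\partial_j\phi^l(x')
$$
are within $O(\epsilon_N)$ of $\sigma^l$, $\partial_{g_j}\sigma^l$ and $\partial_{g_j}\partial_{g'_j}\sigma^l$, evaluated at $g'=g$ and $\rho=x^\top x'/d$. We argue by induction on $l$, using that $\|W_l^0\|\le3\sqrt N$ w.h.p. The case $l=0$ is exact.

First take $W=W^0$. Put $v=g_l\phi^{l-1}(x)$ and
$$
h=\operatorname{erf}(W_lv)/\sqrt N,\qquad
\partial_jh=\operatorname{erf}'(W_lv)\odot W_l\partial_jv/\sqrt N.
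$$
Condition on the earlier layers. Each inner product among $h$ and $\partial_jh$ at $x$ and $x'$ is then an average of $N$ independent variables with bounded subexponential norm. By Williams (1997), its mean is
$$
\frac2\pi\arcsin\frac{2v^\top v'}{\sqrt{(1+2\|v\|^2)(1+2\|v'\|^2)}},
$$
or a derivative of this expression in the directions $\partial_jv$ and $\partial_jv'$. These means are smooth functions of the inner products controlled at level $l-1$.

The averages and their means are $N^{O(1)}$-Lipschitz in $(g,x,x')$. Bernstein's inequality on a net of size $N^{O(d)}$ therefore gives a uniform error $O(\epsilon_N)$. The same union bound gives $\|W_l^0\partial_jv\|_\infty\lesssim\sqrt N\epsilon_N$. In particular $\|h\|\gtrsim1$, and the chain rule for $\phi^l=h/\|h\|$ proves the claim at $W^0$.

Now move $W$ by at most one in Frobenius norm. Suppose inductively that $\phi^{l-1}$ changes by $O(N^{-1/2})$ and $\partial_j\phi^{l-1}$ by $O(\epsilon_N)$. Then $W_lv$ changes by $O(1)$ and $W_l\partial_jv$ by $O(\sqrt N\epsilon_N)$, in Euclidean norm. By the sup-norm bound above, $h$ changes by $O(N^{-1/2})$ and $\partial_jh$ by $O(\epsilon_N)$. This closes the induction and proves the claim on $\mathcal U$. The chain rule also gives $\|D_W\phi^L(x)\|\lesssim N^{-1/2}$, so unit $W$-derivatives of $\Phi$ are $O(\sqrt{n/N})$.

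At $g'=g$, the function $\sigma^L$ has slope $\theta$ at $\rho=0$ and value one at $\rho=1$. By symmetry, $\partial_{g_l}\sigma^L$ has slope $\partial_l\theta/2$ and value zero. Parts (a) and (b) now follow from the claim and (15).

For (c), the norm of $\mathbb E_x\phi^L\phi^{L\top}$ equals that of the integral operator with kernel
$$
\phi^L(x)^\top\phi^L(x')=\theta\rho+O(|\rho|^3+\epsilon_N).
$$
This norm is at most $\theta/d+O(d^{-3/2}+\epsilon_N)=O(1/n)$, which gives the first bound. By Cauchy–Schwarz, the second expression in (c) is $O(n^2(d^{-3}+\epsilon_N^2))\|p\|^2$. ∎

**Lemma 2 (labels).** *Let $\bar z=(z^\mu)_\mu/\sqrt n$. Uniformly over $\psi$ in any compact subset of $C[0,S]$,*
$$
\bar y^\top\psi(C_n)\bar y\to\langle H\psi\rangle,\qquad \bar z^\top\psi(C_n)\bar y\to a\langle s\psi\rangle.
$$

*Proof.* Given $X$, the vector $(z^\mu)$ is Gaussian with covariance $C_n$ and unit variances. Hence $\mathbb E[yz^\top\mid X]=aC_n$. The Hermite expansion of the odd function $\mathbb E[Y\mid z]$ gives, for $\mu\ne\nu$,
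$$
\mathbb E[y^\mu y^\nu\mid X]=a^2C_{n,\mu\nu}+O(|C_{n,\mu\nu}|^3).
$$
As in (15), $\mathbb E[yy^\top\mid X]=H(C_n)+o(1)$. The conditional means of the two forms therefore have the stated limits.

If $Y$ is bounded and Lipschitz, then $\bar y$ and $\bar z$ are $O(n^{-1/2})$-Lipschitz functions of the Gaussian vector $(w_\star,\zeta)$. The Gaussian Poincaré inequality bounds both conditional variances by $O(1/n)$. A general $Y$ is an $L^2$ limit of such functions, and the approximation changes the forms by an arbitrarily small amount in conditional $L^1$. So the forms concentrate in general. They are $O(1)$-Lipschitz in $\psi$ for the sup norm, which gives uniformity. ∎

**Lemma 3 (test error).** *Let $\mathcal F\subset C[0,S]$ be a compact set of strictly positive functions. Uniformly over $\omega\in\mathcal U$, $\psi\in\mathcal F$ and $v\in\mathbb R^N$, the readout $w=\Phi^\top\psi(C_n)\bar y+v$ has*
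$$
\mathcal E_{\rm gen}=\mathcal E[\psi]+O(\|v\|^{2/3})+o(1).
$$

*Proof.* Put $m=X^\top\psi(C_n)\bar y/\sqrt d$. By Lemma 1(c), $f(x)$ differs from $\theta\sqrt{n/d}\,m^\top x$ by at most $\delta=O(\|v\|)+o(1)$ in $L^2$. Lemma 2 gives
$$
\|m\|^2\to\langle sH\psi^2\rangle>0,\qquad m^\top w_\star/\|w_\star\|\to a\sqrt\alpha\,\langle s\psi\rangle.
$$
The linear classifier therefore has error $\mathcal E[\psi]+o(1)$. Its score has a bounded density. The two signs can differ only if this score is at most $\delta^{2/3}$ in absolute value, or the remainder exceeds $\delta^{2/3}$. Each event has probability $O(\delta^{2/3})$. ∎

## Appendix B. Derivation of the learning curves

**Proof of Proposition 1.** The left side of (9) is smooth and has a strictly negative $\lambda$-derivative. It tends to zero at infinity and equals $\mathcal C(\theta)$ at $\lambda=0$. The claims about $\lambda$ follow from (8) and the implicit function theorem.

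Write $k_\theta+\lambda=\theta(s+\beta)$, where $\beta>0$. Equation (9) becomes
$$
\left\langle\frac{H}{(s+\beta)^2}\left(\frac s\theta+\frac{1-\theta}{\theta^2}\right)\right\rangle=1.
$$
The left side decreases strictly in both $\theta$ and $\beta$. Hence $\beta(\theta)$ decreases strictly from $\beta(a^2)=b_{\rm c}:=(1-a^2)/a^2$.

Since $H=a^2(s+b_{\rm c})$ and $\beta\le b_{\rm c}$, the function $H/(s+\beta)^2$ decreases strictly in $s$. Therefore
$$
\Gamma=-\theta^{-2}\operatorname{Cov}\big(H/(s+\beta)^2,\,s\big)>0.
$$

For a differentiable family of positive filters, differentiating (6) gives
$$
\partial\log\mathcal R[\psi]=-\frac{\operatorname{Cov}_\pi(H\psi,\ \partial\log\psi)}{\mathbb E_\pi[H\psi]}, \tag{16}
$$
where $\pi$ is the Marchenko–Pastur law reweighted by $s\psi$. Take $\psi=1/(s+\beta)$ with $\beta<b_{\rm c}$. Then $H\psi$ decreases strictly in $s$, and $\partial_\beta\log\psi$ increases strictly. So $\mathcal R$ increases strictly in $\beta$, and $E$ increases strictly in $\theta$. Finally, $E(a^2)=\mathcal E[1/H]=\mathcal E_\star$. ∎

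We now follow the flow for $\theta_0>a^2$.

**The reference path.** Let $G(u)$ solve $G'=-\nabla\theta(G)$ with $G(0)=g^0$. Each factor in (5) lies in $(2/\pi,1)$ and has a bounded, strictly negative derivative in its gain. So $G$ exists for all $u\ge0$, every coordinate tends to infinity, and $\theta(G(u))$ decreases strictly to $(2/\pi)^L$. Fix $U>0$, and choose $\mathcal G$ to contain $G([0,U])$ in its interior.

**The best readout.** Consider $\omega\in\mathcal U$ with $\bar y^\top K^{-1}\bar y>1$. There is a unique $\hat\lambda>0$ for which
$$
p=(K+\hat\lambda)^{-1}\bar y,\qquad \hat w=\Phi^\top p
$$
satisfy $\|\hat w\|=1$. We have $\hat\lambda\le\|\bar y\|^2/4\le1$, and the residual of $\hat w$ is $\hat\lambda p$.

The derivative of $p^\top Kp$ in $\hat\lambda$ is bounded away from zero. By Lemma 1 and the implicit function theorem, $\hat w$ is a $C^1$ function of $\omega$ with derivative $O(1)$.

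Put $\theta^+=\max\{\theta,a^2\}$ and $\hat\Gamma=p^\top(I-C_n)p$. Lemmas 1 and 2, together with (8), give
$$
\begin{aligned}
&\theta=\theta^++o(1),&&\hat\lambda=\lambda(\theta^+)+o(1),\\
&\hat\Gamma=\Gamma(\theta^+)+o(1)\gtrsim1,\qquad&&p=\big(k_{\theta^+}(C_n)+\lambda(\theta^+)\big)^{-1}\bar y+o(1).
\end{aligned} \tag{17}
$$

Along the flow, define
$$
\xi=w-\hat w,\qquad \Lambda_t=\int_0^t\hat\lambda\,dt',\qquad u_t=\frac\eta2\int_0^t\hat\lambda\hat\Gamma\,dt'.
$$
Let $t_1$ be the first time at which $\hat\lambda=\eta^{2/3}$, or $u_t=U$, or $\omega$ reaches the boundary of $\mathcal U$. Before $t_1$ we have $\eta\Lambda_t\asymp u_t\le U$ and $\dot u\gtrsim\eta^{5/3}$. In particular, $t_1<\infty$.

**The readout tracks its optimum.** We have $r=\hat\lambda p-\Phi\xi$, so
$$
\dot w=\hat\lambda\hat w-\Phi^\top\Phi\xi-\nu w,\qquad
\|d\hat w/dt\|\lesssim\|\dot\omega\|\lesssim\eta(\hat\lambda+\|\Phi\xi\|).
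$$
The constraint $\|w\|\le1$ gives $2\xi^\top\hat w\le-\|\xi\|^2$. When $\nu>0$ we have $\|w\|=1$, so $\xi^\top w\ge0$. Hence, for a constant $M$ and almost every $t\le t_1$,
$$
\frac d{dt}\|\xi\|^2\le-\hat\lambda\|\xi\|^2-2\|\Phi\xi\|^2+M\eta\|\xi\|(\hat\lambda+\|\Phi\xi\|).
$$
By Young's inequality, the last term is at most
$$
\tfrac14\hat\lambda\|\xi\|^2+M^2\eta^2\hat\lambda+2\|\Phi\xi\|^2+\tfrac18M^2\eta^2\|\xi\|^2.
$$
Since $\hat\lambda\ge\eta^{2/3}$, for small $\eta$ we obtain $\frac d{dt}\|\xi\|^2\le-\frac12\hat\lambda\|\xi\|^2+M^2\eta^2\hat\lambda$. The damping $\hat\lambda$ vanishes near the threshold, but the forcing vanishes at the same rate. With $\|\xi_0\|=1$, this gives
$$
\|\xi_t\|\le e^{-\Lambda_t/4}+2M\eta,\qquad
\eta\int_0^{t_1}\|\xi\|\,dt\le\eta^{1/3}\int_0^{t_1}\hat\lambda\|\xi\|\,dt\lesssim\eta^{1/3}. \tag{18}
$$

**The gains follow the reference path.** Substitute $r=\hat\lambda p-\Phi\xi$ and $w=\Phi^\top p+\xi$ into $\dot g_l=\eta\,r^\top(\partial_l\Phi)w$. Lemma 1(b) gives
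$$
\dot g=-\dot u\,\nabla\theta(g)+o(1)\,\eta\hat\lambda+O(\eta\|\xi\|),\qquad
\|\dot W\|_F\le o(1)\,\eta(\hat\lambda+\|\xi\|).
$$
By (18) and $\eta\Lambda_{t_1}=O(1)$, all error terms integrate to $o(1)$. Gronwall's inequality in the variable $u$ yields
$$
g_t=G(u_t)+o(1),\qquad \|W_t-W^0\|_F=o(1)\qquad(t\le t_1). \tag{19}
$$
So w.h.p. $\omega$ stays a fixed distance from the boundary of $\mathcal U$. Lemma 3 and (17) give
$$
\mathcal E_{\rm gen}(t)=E(\theta_t^+)+O(\|\xi_t\|^{2/3})+o(1)\qquad(t\le t_1). \tag{20}
$$

**Proof of Theorem 1.** The solution of (11) is $G(u(\tau))$, where $u(0)=0$ and $u'=\frac12(\lambda\Gamma)(\theta^+(G(u)))$. The right side is bounded and locally Lipschitz, and it is positive exactly when $\theta>a^2$. Thus $\theta$ stays above $a^2$ and decreases strictly to $\max\{a^2,(2/\pi)^L\}$.

Fix $\tau$ and take $U=u(\tau)+1$. By (17), (19) and Gronwall's inequality, $u_t=u(\eta t)+o(1)$ for $t\le\min\{t_1,\tau/\eta\}$. On this interval $u_t<U$ and $\hat\lambda\gtrsim1$, so $t_1>\tau/\eta$ w.h.p. At $t=\tau/\eta$ we have $\Lambda_t\gtrsim1/\eta$, hence $\xi_t=o(1)$. The three limits follow from (19), (20) and $r=\hat\lambda p-\Phi\xi$. The monotonicity of the test error follows from Proposition 1. ∎

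## Appendix C. Why training stops at the critical kernel

We prove Theorem 2. Since $L>L_{\rm c}$, we can choose $U$ with $\theta(G(U))<a^2$. By (17) and (19), w.h.p. $u_t$ does not reach $U$. Hence $\hat\lambda=\eta^{2/3}$ at time $t_1$.

Equation (17) then gives $\theta_{t_1}=a^2+o(1)$. As $\theta_0>a^2$, this forces $u_{t_1}\gtrsim1$ and $\Lambda_{t_1}\gtrsim1/\eta$. Writing $p_1=p(t_1)$, we conclude that
$$
\|\xi_{t_1}\|\lesssim\eta,\qquad \|r_{t_1}\|\lesssim\eta^{2/3},\qquad p_1=H(C_n)^{-1}\bar y+o(1). \tag{21}
$$

**Convergence to exact interpolation.** The constraint can prevent the readout from reducing the residual in one direction. We show that the gains act in precisely this direction.

Suppose $(w,\omega)$ is within a small constant distance $\delta_0$ of its value at $t_1$. Multiplying the equation for $\dot w$ by $K^{-1}\Phi$ gives
$$
r=\nu v+K^{-1}\Phi\dot w,\qquad v:=K^{-1}\Phi w. \tag{22}
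$$
In this neighborhood, $v=p_1+O(\delta_0+\eta)$ and $w=\Phi^\top p_1+O(\delta_0+\eta)$. By Lemma 1(b),
$$
v^\top(\partial_1\Phi)w=-\tfrac12\hat\Gamma_{t_1}\partial_1\theta(g)+O(\delta_0)+o(1)\gtrsim1,
$$
provided $\delta_0$ is small enough. Equation (22) also gives $-\partial_1\mathcal L=\nu\,v^\top(\partial_1\Phi)w+O(\|\dot w\|)$. Hence $\nu\lesssim|\partial_1\mathcal L|+\|\dot w\|$, and by (22) again,
$$
\|r\|\lesssim|\partial_1\mathcal L|+\|\dot w\|. \tag{23}
$$

Let $V^2=\|\dot w\|^2+\|\dot\omega\|^2/\eta$. Since $\nu w^\top\dot w=0$, we have $\dot{\mathcal L}=-V^2$. By (23), $V\gtrsim\sqrt\eta\,\|r\|$. As long as $r\ne0$,
$$
-\frac d{dt}\|r\|=\frac{V^2}{\|r\|}\gtrsim\sqrt\eta\,V\gtrsim\eta\|r\|.
$$
If $r=0$, the flow is stationary. The length of the path after $t_1$ is therefore at most
$$
2\int V\,dt\lesssim\|r_{t_1}\|/\sqrt\eta\lesssim\eta^{1/6}.
$$
For small $\eta$ the path never leaves the neighborhood. It converges, and $r\to0$. This proves part 1.

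For all $t\in[t_1,\infty]$ we now have $\theta_t=a^2+o(1)$ and $w_t=\Phi_t^\top H(C_n)^{-1}\bar y+o(1)$. Lemma 1(a) gives part 2, and Lemma 3 gives
$$
\sup_{t\in[t_1,\infty]}|\mathcal E_{\rm gen}(t)-\mathcal E_\star|\to0. \tag{24}
$$

**The initial transient is strictly suboptimal.** Fix $T$. On $[0,T]$ the hidden parameters move by $O(\eta T)$. So $T<t_1$ w.h.p., $\Phi_t=\Phi_0+o(1)$, and
$$
\dot w=\Phi_0^\top\bar y-(\Phi_0^\top\Phi_0+\nu_t)w+o(1).
$$
Here $0\le\nu_t\le\|\bar y\|^2/4\le1$. With this same random function $\nu$, define
$$
\psi_t(s)=\frac1t\int_0^t\exp\Big(-t'k_{\theta_0}(s)-\int_{t-t'}^t\nu\Big)\,dt'.
$$
By Lemma 1(a), the vector $t\,\Phi_0^\top\psi_t(C_n)\bar y$ solves the same linear equation, up to a forcing term $o(1)$. The equation is non-expansive, so uniformly on $(0,T]$,
$$
w_t/t=\Phi_t^\top\psi_t(C_n)\bar y+o(1).
$$

Each $\psi_t$ is the Laplace transform of a positive measure on $[0,T]$ with mass in $[e^{-2T},1]$. These transforms form a deterministic compact subset of $C[0,S]$.

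None of them is proportional to $1/H$ on an interval. Otherwise the entire function $H\psi$ would be a nonzero constant, although $H(-b_{\rm c})=0$. By (7) and compactness, their errors are at least $\mathcal E_\star+2\Delta_T$ for some $\Delta_T>0$. Rescaling $w$ does not change the classifier, so Lemma 3 gives, w.h.p.,
$$
\inf_{0<t\le T}\mathcal E_{\rm gen}(t)\ge\mathcal E_\star+\Delta_T. \tag{25}
$$

**Intermediate times.** We have $\Lambda_T=\lambda(\theta_0)T+o(1)$. For $T\le t\le t_1$, (18) gives $\|\xi_t\|\le e^{-\lambda(\theta_0)T/4}+o(1)$, and (20) becomes
$$
\mathcal E_{\rm gen}(t)=E(\theta_t^+)+O(e^{-\lambda(\theta_0)T/6})+o(1), \tag{26}
$$
with a constant independent of $T$. Since $E\ge\mathcal E_\star$ and $T$ is arbitrary, (24)–(26) prove part 3.

For part 4, suppose $\mathcal L(t)\ge\delta$. The loss is non-increasing, so (21) gives $t<t_1$. Take $T$ large and suppose $t\ge T$. Then $r=\hat\lambda p-\Phi\xi$ implies $\hat\lambda\gtrsim\sqrt\delta$, and (17) implies $\theta_t-a^2\gtrsim\sqrt\delta$.

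By Proposition 1, $E(\theta_t^+)\ge\mathcal E_\star+2\Delta'$ for some $\Delta'>0$ independent of $T$. Enlarge $T$ so that the error terms in (26) are below $\Delta'$ w.h.p. Together with (25), this proves part 4 with $\Delta=\min\{\Delta',\Delta_T\}$. ∎

**Fact-dominated initialization.** Let $\theta_0<a^2$. While $\|w\|<1$ and $\omega\in\mathcal U$, we have $-\dot{\mathcal L}\ge r^\top Kr\gtrsim\|r\|^2$. So $\int\|r\|\,dt=O(1)$, and $\omega$ moves by $O(\eta)$.

Put $p_t=\int_0^tr$. Then $w_t=\Phi_0^\top p_t+O(\eta)$ and $\dot p=\bar y-K_0p+O(\eta)$. Hence, uniformly in time,
$$
w_t=\Phi_t^\top\psi_t(C_n)\bar y+o(1),\qquad \psi_t=(1-e^{-tk_{\theta_0}})/k_{\theta_0}.
$$
By (8), $\|w_t\|^2\le\mathcal C(\theta_0)+o(1)<1$, so the constraint never binds.

The limiting error is $\mathcal E[\psi_t]$. Here $H\psi_t$ increases in $s$ and $\partial_t\log\psi_t$ decreases in $s$. By (16), the error decreases in time. Its limit is $\mathcal E[1/k_{\theta_0}]>\mathcal E_\star$. This is the fact-dominated curve of Boncoraglio and Zdeborová.

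## Appendix D. Extension to unconstrained training

**One run.** Fix all dimensions, and let $R=1+\|w_0\|$. In this paragraph, constants are uniform for $\omega_0$ in a compact set on which $K\succ0$.

Near such a set, $-\dot{\mathcal L}\ge r^\top Kr$ gives $\|r_t\|\lesssim Re^{-ct}$ for some $c>0$. It follows that $\|w_t\|\lesssim R$ and $\|\omega_t-\omega_0\|\lesssim\eta R^2$. When $\eta R^2$ is small, these bounds hold for all time and the flow converges to an interpolator.

Moreover, $\dot r=-K_0r+O(\eta R^2\|r\|)$. Denote the flow with $\eta=0$ by $(r^\circ,w^\circ)$. Duhamel's formula gives $\|r_t-r_t^\circ\|\lesssim\eta R^3te^{-ct}$ and $\|w_t-w_t^\circ\|\lesssim\eta R^3$. Therefore
$$
\omega_\infty=\omega_0+\eta D+O(\eta^2R^4),\qquad
D_j=\int_0^\infty r_t^{\circ\top}(\partial_j\Phi)\,w_t^\circ\,dt. \tag{27}
$$

**The mean drift.** Let $F=\Phi w_0\sim\mathcal N(0,K/n)$. Let $w_\perp$ be the projection of $w_0$ on the null space of $\Phi$. It is centered and independent of $F$. The frozen flow is
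$$
r_t^\circ=\dot p_t-e^{-tK}F,\qquad w_t^\circ=w_\perp+\Phi^\top\big(p_t+K^{-1}e^{-tK}F\big).
$$
Put $B_j=(\partial_j\Phi)\Phi^\top=\frac12\partial_jK+A_j$. The cross terms have mean zero, so
$$
\begin{aligned}
\mathbb ED_j&=\int_0^\infty\dot p_t^\top B_jp_t\,dt-\frac1n\int_0^\infty\operatorname{Tr}(B_je^{-2tK})\,dt\\
&=\frac14p_\infty^\top(\partial_jK)p_\infty-\frac1{4n}\operatorname{Tr}(K^{-1}\partial_jK)+\int_0^\infty\dot p_t^\top A_jp_t\,dt.
\end{aligned}
$$
Since $p_\infty=K^{-1}y/\sqrt n$, the first two terms equal $\partial_j\log Z/(2n)$. This proves Theorem 3(a).

**Repeated runs.** As $\eta\to0$ at fixed dimensions, w.h.p. all $\lfloor\tau/\eta\rfloor$ draws satisfy $R\le\log(1/\eta)$. The remainders in (27) then sum to $o(1)$.

The variable $D$ is quadratic in $w_0$, so it has bounded variance. By Doob's inequality, the partial sums of the martingale increments $\eta(D-\mathbb ED)$ tend to zero uniformly. The mean drift is $C^1$ in $\omega$. By Gronwall's inequality, the iterates converge to the solution of $d\omega/d\tau=\mathbb ED(\omega)$, as long as that solution stays in the interior of a compact set on which $K\succ0$.

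For the network (2), Lemma 1(b) shows that $A_l=o(1)$ for each gain, and that the $W$-component of the drift is $o(1)$. Lemmas 1 and 2 give, uniformly on $\mathcal U$,
$$
\mathbb ED_l=\frac{\partial_l\theta}4\left\langle\frac{(s-1)(H-k_\theta)}{k_\theta^2}\right\rangle+o(1).
$$
This is the right side of (14), because $H-k_\theta=(a^2-\theta)(s-1)$. Choose $\mathcal G$ to contain the solution of (14) on $[0,\tau]$ in its interior. Gronwall's inequality gives the convergence of the gains, and Lemma 1(a) gives that of the kernel.

Finally, (14) moves along the path $G$, extended to $u<0$. The field $\nabla\theta$ extends smoothly to zero gains, with $\partial_l\theta=0$ at $g_l=0$. So the extended path stays in $(0,\infty)^L$, and $\theta(G(u))\to1$ as $u\to-\infty$. If $L>L_{\rm c}$, the path crosses $\theta=a^2$ exactly once. The drift (14) points toward this crossing and vanishes nowhere else on the path. Hence $\theta\to a^2$, which proves Theorem 3(b). ∎
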